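# Convex Risk Minimization under Label Noise at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The labeled instance centroid reduces learning from noisy labels to the estimation of one vector, but only for decomposable losses, which exclude the hinge and exponential losses. Moreover, known efficient guarantees for non-separable data grow polynomially with the norm of the competing predictor. We remove both restrictions. For every convex margin loss, our *Centroid Cutting* (CC) algorithm runs in polynomial time, and its clipped clean risk exceeds the best clean risk by $\tilde O(\sqrt{(1+d_B)/n}/(1-2\eta))$. Here $\eta$ is the noise rate, and the effective dimension $d_B$ is at most the dimension, however large the norm bound $B$ is. Neither a margin nor separability is assumed. For the hinge loss we prove a matching lower bound for every second-moment matrix with $d_B\ge1$ and all large $n$. At a slower rate in the dimension, CC minimizes the clean empirical risk of arbitrary nonnegative convex losses under any invertible noise matrix.

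## Introduction

With clean labels, convex risk minimization is insensitive to scale. Minimizing the hinge loss in $\mathbb R^d$ is a linear program. The expected error of its solution exceeds the best hinge risk by $O(\sqrt{d/n})$, whatever the norm of the best predictor. Randomly flipped labels destroy this guarantee, and can reduce the minimizer of any convex potential to random guessing (Long and Servedio 2010).

Gao et al. (2016) observed that some losses, which they call decomposable, depend on the labels only through the centroid $\frac1n\sum_i y_i\mathbf x_i$. Their LICS algorithm estimates this vector from the noisy sample, and they ask for an extension to the hinge and exponential losses. Their bound has a further limitation, shared by gradient descent on unbiased losses (Natarajan et al. 2013): it is proportional to the norm bound $B$. A sharp decision boundary needs a large norm even in the plane. One can avoid this dependence by minimizing a clipped, noise-corrected loss, but that problem is not convex.

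This paper shows that the scale-free guarantee survives label noise in polynomial time. Let $\lambda_1,\lambda_2,\dots$ be the eigenvalues of $\Sigma=E[\mathbf x\mathbf x^\top]$, and put

$$d_B(\Sigma)=\sum_j\frac{\lambda_j}{\lambda_j+B^{-2}}\le\min\{d,\ B^2\,\mathrm{tr}\,\Sigma\}.$$

For any convex margin loss, Theorem 4 bounds the clipped risk of our output by the best risk at norm $B$ plus

$$\tilde O\Big(\frac1{1-2\eta}\sqrt{\frac{1+d_B(\Sigma)}{n}}\Big).$$

Outside $d_B$, the norm enters this bound only through $\log\log B$, and it enters the running time through $\log B$. Theorem 5 gives the matching lower bound. Theorem 6 treats arbitrary convex losses and any finite number of labels.

The method rests on the fact that the tangent of a margin loss is decomposable even when the loss is not. A gradient is therefore a weighted centroid. Its estimate is too noisy to be used as an approximate gradient over a large ball. We show instead that, up to a small ridge term, the estimate is the *exact* gradient of a slightly different affine lower bound on the clean risk. It then gives a valid cutting plane however far away the optimum lies.

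### Related Work

Losses with a linear odd part were also studied by du Plessis, Niu, and Sugiyama (2015) and Patrini et al. (2016). Natarajan et al. (2013) handle other convex losses with unbiased gradients, at a rate linear in $B$. Cutting-plane methods can be run with statistical queries (Feldman, Guzmán, and Vempala 2017), and hence with noisy labels (Kearns 1998), at a sample cost polynomial in the range of the loss.

For *separable* data, Blum et al. (1998), Cohen (1997) and Dunagan and Vempala (2004) learn noisy halfspaces without a margin. Diakonikolas, Kane, and Tzamos (2021) make the sample size independent of the bit complexity. These sample bounds are superlinear in $d$. Under a margin $\gamma$, Diakonikolas et al. (2023) use $\tilde O(\gamma^{-2}\epsilon^{-2})$ examples. None of these results compares with the best convex risk on non-separable data.

We borrow several devices. Cutting planes from reweighted losses were used for Massart noise by Chen et al. (2020). Weights inversely proportional to the score were used by Chandrasekaran et al. (2024) and Diakonikolas and Zarifis (2024). Proposition 2 is a version of the leverage reweighting of Cohen et al. (2015). Clipping and effective dimension are standard in kernel methods (Steinwart and Christmann 2008; Zhang 2005).

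Reusing one sample for many cuts is a problem of adaptive data analysis; see Bassily et al. (2016) and, on the optimal dependence on accuracy, Gribelyuk et al. (2026). Theorem 1 is a tool of this kind, which we prove in the fixed-sample form that we need. It combines lazy updates (Hardt and Rothblum 2010), the counting of short transcripts (Dwork et al. 2015; Huh 2026), and the splitting of an observation by further randomization (Leiner et al. 2025).

## Preliminaries

Let $S_n=\{(\mathbf x_i,y_i)\}_{i\le n}$, $n\ge2$, be the true sample, with labels in a set $\mathcal Y$ of size $m$. We observe the instances and independently corrupted labels $\tilde y_i$, where $\Pr[\tilde y_i=a]=T(y_i,a)$. The matrix $T$ is known and invertible, and we write

$$\kappa=\max_a\sum_y|T^{-1}(a,y)|\ge1.$$

Binary labels flipped at rate $\eta<1/2$ have $\kappa=1/(1-2\eta)$. The true labels are encoded by $\mathbf p\in\mathbb R^{nm}$, with $p_{i,y}=1$ if $y=y_i$ and $p_{i,y}=0$ otherwise.

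Let $\mathcal W=\{\mathbf w\in\mathbb R^d:\|\mathbf w\|\le B\}$. For a loss $f(\mathbf w;\mathbf x,y)\ge0$ that is convex in $\mathbf w$, and a level $M>0$, the empirical risk and its clipped version are

$$R(\mathbf w,S_n)=\frac1n\sum_i f(\mathbf w;\mathbf x_i,y_i),\qquad \bar R(\mathbf w,S_n)=\frac1n\sum_i\min\{f(\mathbf w;\mathbf x_i,y_i),M\}.$$

Their expectations under a noise-free distribution $\mathcal D$ are $R(\mathbf w,\mathcal D)$ and $\bar R(\mathbf w,\mathcal D)$.

A *convex margin loss* has $\mathcal Y=\{\pm1\}$ and $f=\ell(y\langle\mathbf w,\mathbf x\rangle)$, where $\ell\ge0$ is convex, nonincreasing and not constant. Fix $b\ge0$ such that $M=\ell(-b)>0$ and $\ell$ has a subgradient $-G<0$ at $-b$. Put

$$\bar\ell=\min\{\ell,M\},\qquad\Lambda=M+G(1+b).$$

To the left of $-b$ we replace $\ell$ by its tangent $h(s)=M-G(s+b)$. This leaves $\bar R$ unchanged and can only decrease $R$, so our upper bounds carry over to the original loss. After the replacement, $\ell$ is $G$-Lipschitz.

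If $\ell(0)=1$, then $\bar R$ bounds the classification error. For the hinge loss with $b=1$, it is exactly the hinge risk of the score clipped to $[-1,1]$. Clipping is needed even without noise. For $d=B=1$, a sample cannot distinguish $yx\equiv1$ from the case in which $yx=-n^3$ with probability $n^{-2}$, and no $w$ has small unclipped excess risk in both.

Finally, let $\hat\Sigma=\frac1n\sum_i\mathbf x_i\mathbf x_i^\top$ and $X=\max_i\|\mathbf x_i\|$. The letter $C$ denotes constants depending at most on $\ell$ and $b$. Running time counts arithmetic operations, square roots, and evaluations of the loss and of a subgradient.

## Concentration for Adaptive Tests

A *test* is a vector $\mathbf v\in\mathbb R^{nm}$, which we identify with a linear functional. We will maintain an estimate of $\mathbf p$ that is accurate on adaptively chosen tests.

We first create several estimates by adding more noise. Let $K=\lceil\log_2n\rceil+3$ and $\tilde y^{(K)}_i=\tilde y_i$. For $j=K,\dots,1$, obtain $\tilde y_i^{(j-1)}$ from $\tilde y_i^{(j)}$ by replacing it, independently with probability $1/j$, by a uniform label. Let $U$ be the matrix with all entries $1/m$. This step has transition matrix $P_j=(1-1/j)I+U/j$, and the transition matrix from $y_i$ to $\tilde y_i^{(j)}$ is

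$$T_j=T\big(\tfrac jKI+(1-\tfrac jK)U\big).$$

Set $Z_0=0$. For $j\ge1$, with $a=\tilde y_i^{(j)}$ and $a'=\tilde y_i^{(j-1)}$, define $Z_j\in\mathbb R^{nm}$ by

$$Z_j(i,y)=\frac{T_{j-1}(y,a')\,T_j^{-1}(a,y)}{P_j(a,a')}.$$

**Algorithm 1** Soft labels for adaptive tests

**Input:** The corrupted labels, the matrix $T$, a bound $Q$ on the number of tests, and $\delta\in(0,1)$.

1. Set $\sigma=2Km\kappa$, $L=\ln(8KQ/\delta)$ and $\beta=\sigma\sqrt{24L}$.
2. For each level $j=0,\dots,K-1$, set $V_j=Z_{j+1}-Z_j$ and $\mathbf c_j=0$.
3. On receiving a list of tests, treat each level $j$ as follows. While some listed $\mathbf v$ has $|\langle\mathbf v,V_j-\mathbf c_j\rangle|>\beta\|\mathbf v\|$, take the first such $\mathbf v$ and add $\pm\beta\mathbf v/\|\mathbf v\|$ to $\mathbf c_j$, with the sign of that inner product.
4. Return $\hat{\mathbf p}=\sum_j\mathbf c_j$, and go to Step 3 for the next list.

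**Theorem 1** *Fix $S_n$. Suppose that at most $Q$ tests are submitted in total, and that each list is determined by $S_n$ and the vectors returned earlier. Algorithm 1 makes at most $Kn$ updates. With probability at least $1-\delta$, every returned $\hat{\mathbf p}$ satisfies*

$$|\langle\mathbf v,\hat{\mathbf p}-\mathbf p\rangle|\le\Delta\|\mathbf v\|\tag{1}$$

*for all $\mathbf v$ in the list just submitted, where $\Delta=(K+1)\beta=O(m\kappa\sqrt L\log^2n)$.*

We say that $\hat{\mathbf p}$ *passes* $\mathbf v$ if Eq. 1 holds. Up to the factor $m\log^2n$, this is Hoeffding's bound for $Q$ tests fixed in advance.

**Proof:** Let $\mathcal F_j$ be generated by $\tilde y^{(0)},\dots,\tilde y^{(j)}$. Given $\mathcal F_{j-1}$, the labels $\tilde y_i^{(j)}$ are independent. By the Markov property and Bayes' rule, $\tilde y_i^{(j)}=a$ with probability $T_j(y_i,a)P_j(a,a')/T_{j-1}(y_i,a')$. Summing over $a$ gives $E[Z_j\mid\mathcal F_{j-1}]=\mathbf p$.

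Since $T_j^{-1}=\frac Kj(I-(1-\frac jK)U)T^{-1}$ and $P_j(a,a')\ge1/(jm)$, we have $\sum_y|Z_j(i,y)|\le\sigma$. Hoeffding's lemma gives, for any $\mathcal F_{j-1}$-measurable $\mathbf c$,

$$E\big[e^{\langle\mathbf c,Z_j-\mathbf p\rangle}\mid\mathcal F_{j-1}\big]\le e^{\sigma^2\|\mathbf c\|^2/2}.\tag{2}$$

Let $\Phi_j(\mathbf c)=\langle\mathbf c,V_j\rangle-\|\mathbf c\|^2/2$. For $1\le j<K$ and such $\mathbf c$, applying Eq. 2 to $Z_{j+1}$ and then to $Z_j$ yields

$$E\big[e^{\Phi_j(\mathbf c)/(2\sigma^2)}\big]\le1.\tag{3}$$

Let $n_j$ count the updates at level $j$, and let $N_j=\sum_{l\ge j}n_l$, with $N_K=0$. Each update raises $\Phi_j(\mathbf c_j)$ by at least $\beta^2/2$, while $\Phi_j\le\|V_j\|^2/2\le2\sigma^2n$. Hence $n_j\le n$.

A *record* of length $N$ is a sequence of $N$ triples (level, index of a test, sign). There are at most $(2KQ)^N$ such records. For $j\ge1$ and a fixed record, replay the interaction, stopping after $Q$ tests. In the replay, levels below $j-1$ run as in Algorithm 1, and the other levels make the updates named in the record. The replay is $\mathcal F_{j-1}$-measurable. If the record lists the $N_{j-1}$ actual updates at levels $j-1$ and above, then the replay coincides with the actual run.

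By Eq. 3 and Markov's inequality, the final $\mathbf c_j$ of a fixed replay has $\Phi_j(\mathbf c_j)>2\sigma^2L(N+1)$ with probability at most $e^{-L(N+1)}$. Summed over $1\le j<K$ and all records, these probabilities total at most $\delta/2$. Outside these events, $n_j\beta^2/2\le2\sigma^2L(N_{j-1}+1)$, that is,

$$6n_j\le N_{j-1}+1\qquad(1\le j<K).$$

We claim that $N_j\ge2N_{j+1}$ for all $j<K$. This is clear for $j=K-1$. If it holds for some $j\ge1$, then $n_j\ge N_j/2$, so $N_{j-1}\ge3N_j-1$. This gives $N_{j-1}\ge2N_j$ when $N_j\ge1$, and the case $N_j=0$ is trivial. The claim implies $N_0\le2n_0\le2n$ and $N_{K-1}\le2n/2^{K-1}<1$.

The top level is therefore never updated, and the actual run is the replay for $j=K$ with the empty record. The tests of that replay are $\mathcal F_{K-1}$-measurable. By Eq. 2, they all satisfy $|\langle\mathbf v,Z_K-\mathbf p\rangle|\le\beta\|\mathbf v\|$, except with probability $2Qe^{-12L}\le\delta/2$. Eq. 1 now follows from the stopping rule in Step 3 and

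$$\hat{\mathbf p}-\mathbf p=\sum_{j<K}(\mathbf c_j-V_j)+(Z_K-\mathbf p).\qquad■$$

## Analysis of Noisy Centroids

This section turns soft labels into cutting planes for the clean risk. All of its statements are deterministic.

**Definition 1** *A pair $(\mathbf g,v)$ is an $\mathcal E$-cut at $\mathbf w\in\mathcal W$ if $|v-\bar R(\mathbf w,S_n)|\le\mathcal E$ and, for all $\mathbf u\in\mathcal W$,*

$$R(\mathbf u,S_n)\ge\bar R(\mathbf w,S_n)-\mathcal E+\langle\mathbf g,\mathbf u-\mathbf w\rangle.$$

We first show that a margin loss has affine lower bounds whose slopes can be perturbed at little cost. Let $\psi(t)=1/(1+|t|)$, and let $-g(t)$ be a subgradient of $\ell$ at $t$. For $\epsilon\in[0,1]$, put

$$\theta(t)=\frac{g(t)}{\max\{1,\ell(t)/M\}},\qquad\theta_\epsilon(t)=(1-\epsilon)\theta(t)+\frac{\epsilon G\psi(t)}2.$$

**Proposition 1** *We have $0\le\theta_\epsilon(t)\le\Lambda\psi(t)$. For all $s,t\in\mathbb R$ and $|\xi|\le\epsilon G/2$,*

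$$\ell(s)\ge\bar\ell(t)-2\Lambda\epsilon-\big(\theta_\epsilon(t)+\xi\psi(t)\big)(s-t).$$

**Proof:** For $t\ge-b$, convexity gives $g(t)(t+b)\le\ell(-b)-\ell(t)\le M$. For $t<-b$, we have $\theta(t)=GM/(M+G|t+b|)$. In both cases $\theta(t)|t+b|\le M$ and $0\le\theta(t)\le G$. Thus $\theta(t)\le\Lambda\psi(t)$, and the first claim follows from $G\le\Lambda$.

Since $\ell\ge0$, a lower bound on $\ell$ remains one after multiplication by a number in $[0,1]$. Scaling the tangent at $t$ gives

$$\ell(s)\ge\bar\ell(t)-\theta(t)(s-t).$$

Scaling $h$ by $\zeta\psi(t)$ with $\zeta\in[0,1]$, and using $\psi(t)|h(t)|\le\Lambda$, gives

$$\ell(s)\ge-\Lambda-\zeta G\psi(t)(s-t).$$

Choose $\zeta$ with $\epsilon\zeta G=\epsilon G/2+\xi$, and average the two bounds with weights $1-\epsilon$ and $\epsilon$. ■

Next we limit the influence of individual instances.

**Proposition 2** *Given vectors $\mathbf b_k\in\mathbb R^d$, thresholds $t_k>0$ and $\omega>0$, one can compute weights $\pi_k\in(0,1]$ as follows. Put*

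$$\mathbf a_k=\pi_k\mathbf b_k,\quad H=\omega^2I+\sum_k\mathbf a_k\mathbf a_k^\top,\quad\tau_k=\mathbf a_k^\top H^{-1}\mathbf a_k,\quad\epsilon_k=\sqrt{\tau_k/t_k}.$$

*Then $\epsilon_k\le1$ for every $k$, and $\epsilon_k\ge1/2$ whenever $\pi_k<1$. The weight $\pi_k$ is changed $O(\log(2+\|\mathbf b_k\|/(\omega\sqrt{t_k})))$ times.*

**Proof:** Start with all weights equal to $1$, and repeatedly halve any $\pi_k$ with $\tau_k>t_k$. A halving can only increase $H^{-1}$ in the semidefinite order. It therefore leaves $\tau_k>t_k/4$ and decreases no other $\tau_l$. The weight $\pi_k$ is halved only while $\pi_k^2\|\mathbf b_k\|^2>\omega^2t_k$. ■

The following theorem is the central step.

**Theorem 2** *Let $\ell$ be a convex margin loss and $\mathbf w\in\mathcal W$. From the instances alone, one can compute $n+d+1$ tests such that any $\hat{\mathbf p}$ passing them yields an $\mathcal E$-cut at $\mathbf w$, with*

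$$\mathcal E=\frac{15\Lambda^2\Delta}{G}\sqrt{\frac{1+d_B(\hat\Sigma)}n}.$$

Applying the Cauchy–Schwarz inequality to the gradient error would cost a factor $B$. The proof instead distributes that error over the slopes of the $n$ individual losses.

**Proof:** Write $z_i=\langle\mathbf w,\mathbf x_i\rangle$ and $\hat d=d_B(\hat\Sigma)$. Apply Proposition 2 with

$$\mathbf b_i=\psi(z_i)\mathbf x_i,\qquad\omega=\sqrt n/B,\qquad\sqrt{t_i}=G/(3\Lambda\Delta).$$

Let $A=\sum_i\mathbf a_i\mathbf a_i^\top$. Since $A\preceq n\hat\Sigma$, monotonicity of eigenvalues gives $\sum_i\tau_i=\mathrm{tr}(H^{-1}A)\le\hat d$. Hence

$$\sum_i\epsilon_i\le\frac{3\Lambda\Delta}G\sqrt{n\hat d}.\tag{4}$$

Put $\alpha_{i,y}=y\,\theta_{\epsilon_i}(yz_i)/\psi(z_i)\in[-\Lambda,\Lambda]$, and define

$$\mu(\mathbf q)=\sum_{i,y}q_{i,y}\,\alpha_{i,y}\,\mathbf a_i\qquad(\mathbf q\in\mathbb R^{2n}).$$

Every function of $y\in\{\pm1\}$ is affine, so $\mu(\mathbf p)$ is a label-free vector plus a weighted labeled instance centroid. We use three kinds of tests:

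- $\mathbf q\mapsto\mathbf a_i^\top H^{-1}\mu(\mathbf q)$ for each $i$. Its squared norm is at most $2\Lambda^2\mathbf a_i^\top H^{-1}AH^{-1}\mathbf a_i\le2\Lambda^2\tau_i$.
- The $d$ coordinates of $\mathbf q\mapsto\omega H^{-1}\mu(\mathbf q)$. Their squared norms sum to at most $2\Lambda^2\omega^2\,\mathrm{tr}(H^{-2}A)\le2\Lambda^2\hat d$.
- $\mathbf q\mapsto\frac1n\sum_{i,y}q_{i,y}\bar\ell(yz_i)$. Its norm is at most $M\sqrt{2/n}$.

Let $v$ be the value of the last test at $\hat{\mathbf p}$, and let $\mathbf g=-\mu(\hat{\mathbf p})/n$. The condition on $v$ follows from Eq. 1.

Put $\mathbf e=\mu(\hat{\mathbf p})-\mu(\mathbf p)$, $\xi_i=\mathbf a_i^\top H^{-1}\mathbf e$ and $\mathbf r=\omega^2H^{-1}\mathbf e$. The identity $\mathbf e=HH^{-1}\mathbf e$ becomes

$$\mu(\hat{\mathbf p})=\sum_i(\alpha_{i,y_i}+\xi_i)\mathbf a_i+\mathbf r.\tag{5}$$

The first two kinds of tests give

$$|\xi_i|\le\Lambda\Delta\sqrt{2\tau_i}\le\epsilon_iG/2,\qquad\|\mathbf r\|\le\omega\Lambda\Delta\sqrt{2\hat d}.$$

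Fix $\mathbf u\in\mathcal W$. Apply Proposition 1 with $s=y_i\langle\mathbf u,\mathbf x_i\rangle$, $t=y_iz_i$, $\epsilon=\epsilon_i$ and $\xi=y_i\xi_i$, and scale the lower bound by $\pi_i$:

$$\ell(y_i\langle\mathbf u,\mathbf x_i\rangle)\ge\pi_i\bar\ell(y_iz_i)-2\Lambda\epsilon_i-(\alpha_{i,y_i}+\xi_i)\langle\mathbf a_i,\mathbf u-\mathbf w\rangle.$$

Either $\pi_i=1$ or $\epsilon_i\ge1/2$, so $\pi_i\bar\ell(y_iz_i)\ge\bar\ell(y_iz_i)-2\Lambda\epsilon_i$. Summing over $i$ and using Eq. 5, we get

$$nR(\mathbf u,S_n)\ge n\bar R(\mathbf w,S_n)+n\langle\mathbf g,\mathbf u-\mathbf w\rangle-4\Lambda\sum_i\epsilon_i-2B\|\mathbf r\|.$$

By Eq. 4, the two subtracted terms total at most $(12\Lambda^2/G+3\Lambda)\Delta\sqrt{n\hat d}\le n\mathcal E$. ■

For a general convex loss, the gradients under different labels need not be parallel. The true labels can then absorb the error only if their gradients span enough directions. We verify this with a second-order centroid.

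**Theorem 3** *Let $f\ge0$ be convex in $\mathbf w$, and let $M=1$. Given $\mathbf w\in\mathcal W$ and $\hat{\mathbf p}\in\mathbb R^{nm}$, one can compute $d^2+d+2$ tests and a pair $(\mathbf g,v)$ with the following property. If this $\hat{\mathbf p}$ passes the tests, then the pair is an $\mathcal E$-cut at $\mathbf w$ with $\mathcal E=15\Delta d\sqrt{m/n}$.*

**Proof:** Index the $N=nm$ pairs $(i,y)$ by $k$. Write $f_k=f(\cdot\,;\mathbf x_i,y)$ and $\bar f_k=\min\{f_k(\mathbf w),1\}$. Let $\mathbf b_k$ be a subgradient of $f_k$ at $\mathbf w$, divided by $\max\{1,f_k(\mathbf w)\}$. For every $\zeta\in[0,1]$,

$$f_k(\mathbf u)\ge\zeta\big(\bar f_k+\langle\mathbf b_k,\mathbf u-\mathbf w\rangle\big).\tag{6}$$

Apply Proposition 2 to the indices in $\mathcal I=\{k:\hat p_k\ge1/N\}$, with $\omega=1/B$ and $t_k=\hat p_k^2/(16\Delta^2d)$. Then $\sum_{\mathcal I}\tau_k\le d$. Choose $J$ with $JHJ^\top=I$, and put $\mathbf a_k'=J\mathbf a_k$. Thus $\|\mathbf a_k'\|^2=\tau_k$ and $\|J\|\le B$. Define

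$$\mu(\mathbf q)=\sum_{\mathcal I}q_k(1-\epsilon_k/2)\mathbf a_k,\qquad\Psi(\mathbf q)=\sum_{\mathcal I}\frac{q_k}{\hat p_k}\mathbf a_k'\mathbf a_k'^\top.$$

The tests are the coordinates of $J\mu$, the entries of $\Psi$, the vector $(\bar f_k)$, and the vector $\boldsymbol\phi$ that equals $2\epsilon_k$ on $\mathcal I$ and $1$ elsewhere. Set $\mathbf g=\mu(\hat{\mathbf p})/n$ and $v=\sum_k\hat p_k\bar f_k/n$. The error of $v$ is at most $\Delta\sqrt N/n\le\mathcal E$.

By Eq. 1, the vector $\mathbf e=J\mu(\hat{\mathbf p}-\mathbf p)$ has norm at most $\Delta\sqrt d$, and

$$\|\Psi(\hat{\mathbf p}-\mathbf p)\|_F^2\le\Delta^2\sum_{\mathcal I}\tau_k^2/\hat p_k^2\le1/16.$$

Since $\omega^2JJ^\top+\Psi(\hat{\mathbf p})=I$, the matrix $H'=\omega^2JJ^\top+\Psi(\mathbf p)$ satisfies $H'\succeq\frac34I$. Hence $\mathbf h=H'^{-1}\mathbf e$ has norm at most $2\Delta\sqrt d$, and $\xi_k=\langle\mathbf a_k',\mathbf h\rangle/\hat p_k$ satisfies $|\xi_k|\le\epsilon_k/2$. Multiplying $\mathbf e=H'\mathbf h$ by $J^{-1}$ gives

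$$\mu(\hat{\mathbf p})=\sum_{\mathcal I}p_k\zeta_k\mathbf b_k+\omega^2J^\top\mathbf h,\qquad\zeta_k=\pi_k(1-\epsilon_k/2+\xi_k).$$

Here $\zeta_k\in[0,1]$, and $\zeta_k\ge1-2\epsilon_k$ because $\pi_k=1$ or $\epsilon_k\ge1/2$. Sum Eq. 6 with weights $p_k$, taking $\zeta=\zeta_k$ on $\mathcal I$ and $\zeta=0$ elsewhere:

$$nR(\mathbf u,S_n)\ge n\bar R(\mathbf w,S_n)+n\langle\mathbf g,\mathbf u-\mathbf w\rangle-\langle\boldsymbol\phi,\mathbf p\rangle-4\Delta\sqrt d.$$

The last test gives $\langle\boldsymbol\phi,\mathbf p\rangle\le\langle\boldsymbol\phi,\hat{\mathbf p}\rangle+2\Delta\sqrt N$. Also,

$$\langle\boldsymbol\phi,\hat{\mathbf p}\rangle\le1+8\Delta\sqrt d\sum_{\mathcal I}\sqrt{\tau_k}\le1+8\Delta d\sqrt N.$$

The total error is therefore at most $15\Delta d\sqrt N=n\mathcal E$. ■

## The CC Algorithm

We feed these cuts to the ellipsoid method. Recall that the half of an ellipsoid on one side of a hyperplane through its center lies in an explicitly computable ellipsoid with at most $e^{-1/(2d+2)}$ times the original volume (Grötschel, Lovász, and Schrijver 1988).

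Let $\Gamma$ bound the norms of the subgradients of the sample losses on $\mathcal W$, under all labels. For a margin loss we take $\Gamma=GX$ and work in the span of the instances, so that $d\le n$. Only the Gram matrix is then needed, and kernels are covered.

**Algorithm 2** The Centroid Cutting (CC) algorithm

**Input:** The corrupted sample, the matrix $T$, the norm bound $B$, and $\delta$.

1. Set $t_*=\lceil(2d+2)d\ln(2+2nB\Gamma)\rceil+1$. Start Algorithm 1 with $Q=(n+d^2+d+2)(t_*+Kn)$. Take $\mathcal W$ as the first ellipsoid.
2. Let $\mathbf w$ be the current center. If $\mathbf w\notin\mathcal W$, set $\mathbf g=\mathbf w$ and go to Step 4.
3. For a margin loss, submit the tests of Theorem 2. For a general loss, submit the tests of Theorem 3 for the current $\hat{\mathbf p}$ (initially $0$), and repeat until $\hat{\mathbf p}$ is unchanged. Compute $(\mathbf g,v)$ and store $(\mathbf w,v)$. If $\mathbf g=0$, go to Step 5.
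4. Replace the ellipsoid by the one enclosing its part in $\{\mathbf u:\langle\mathbf g,\mathbf u-\mathbf w\rangle\le0\}$. Return to Step 2 unless $t_*$ replacements have been made.
5. Output the stored point $\hat{\mathbf w}$ with the smallest $v$.

Each repetition in Step 3 follows an update of Algorithm 1. There are at most $Kn$ updates, so at most $Q$ tests are submitted.

**Proposition 3** *If every pair computed in Step 3 is an $\mathcal E$-cut, then*

$$\bar R(\hat{\mathbf w},S_n)\le\min_{\mathbf w\in\mathcal W}R(\mathbf w,S_n)+3\mathcal E+1/n.$$

**Proof:** Let $\mathbf w^*$ attain the minimum, and let $s=1/(2+2nB\Gamma)$. On $\mathcal W_0=(1-s)\mathbf w^*+s\mathcal W$, the empirical risk is within $1/n$ of its minimum.

After $t_*$ replacements the ellipsoid has smaller volume than $\mathcal W_0$, so some $\mathbf u\in\mathcal W_0$ has been discarded. Cuts from Step 2 discard no point of $\mathcal W$. Thus $\langle\mathbf g,\mathbf u-\mathbf w\rangle\ge0$ for some stored $\mathbf w$ and some $\mathbf u\in\mathcal W_0$. The same holds if the algorithm stops with $\mathbf g=0$. Definition 1 gives $\bar R(\mathbf w,S_n)\le R(\mathbf u,S_n)+\mathcal E$, and selecting by $v$ loses at most $2\mathcal E$. ■

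### Theoretical Guarantee for the CC Algorithm

We now state the main result.

**Theorem 4** *For a convex margin loss, CC runs in time polynomial in $n$, $d$, $\log(\kappa/\delta)$ and $\log(e+BX)$. For every true sample $S_n$, with probability at least $1-\delta$,*

$$\bar R(\hat{\mathbf w},S_n)\le\min_{\mathbf w\in\mathcal W}R(\mathbf w,S_n)+C\kappa\log^2n\,\sqrt{\frac{1+d_B(\hat\Sigma)}n\,\log\frac{n\log(e+BX)}\delta}.$$

*If $S_n$ is drawn i.i.d. from any $\mathcal D$ with $\mathrm{tr}\,\Sigma<\infty$, and $\delta=1/n$, then*

$$E\,\bar R(\hat{\mathbf w},\mathcal D)\le\inf_{\mathbf w\in\mathcal W}R(\mathbf w,\mathcal D)+C\kappa\log^2n\,\sqrt{\frac{1+d_B(\Sigma)}n\,\log\big(n\log(e+B^2\,\mathrm{tr}\,\Sigma)\big)}.$$

Since $d_B\le B^2\,\mathrm{tr}\,\Sigma$, this recovers the norm-based rate for the clipped risk, up to logarithms. Since $d_B\le d$, it also gives the rate $O(\kappa\sqrt{d/n}\,\log^{5/2}n)$ in polynomial time even when $BX=2^{\mathrm{poly}(n)}$. For a kernel with geometrically decaying eigenvalues, $d_B=O(\log(2+B))$, so the sample size is polylogarithmic in $B$ rather than quadratic.

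**Proof:** The submitted lists depend on the noisy labels only through the vectors $\hat{\mathbf p}$. The first bound therefore follows from Theorems 1 and 2 and Proposition 3. The running time follows from Proposition 2 and the bounds on the numbers of tests and updates.

Now take expectations. The failure event contributes at most $M/n$, and $E\min_{\mathcal W}R(\cdot,S_n)\le\inf_{\mathcal W}R(\cdot,\mathcal D)$. The trace function $d_B$ is concave, so $E\,d_B(\hat\Sigma)\le d_B(\Sigma)$. Moreover, $EX\le\sqrt{n\,\mathrm{tr}\,\Sigma}$ and $\log\log(e+x)$ is concave. By the Cauchy–Schwarz and Jensen inequalities, the expected error term has the stated form. It remains to prove

$$E\sup_{\mathbf w\in\mathcal W}\big(\bar R(\mathbf w,\mathcal D)-\bar R(\mathbf w,S_n)\big)\le C\log n\,\sqrt{(1+d_B(\Sigma))/n}.\tag{7}$$

Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue at least $B^{-2}$, and let $k$ be its rank. Put $\mathbf x_i'=(I-\Pi)\mathbf x_i$ and $V=\frac{B^2}n\sum_i\|\mathbf x_i'\|^2$. The definition of $d_B$ gives $k+EV\le2d_B(\Sigma)$.

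Sudakov's inequality states that a set of Gaussian width $W$ has a Euclidean $s$-net of size at most $e^{CW^2/s^2}$ (Vershynin 2018). The set $\{(\langle\mathbf w,\mathbf x_i'\rangle/\sqrt n)_i:\mathbf w\in\mathcal W\}$ has width at most $\sqrt V$. The functions $i\mapsto\langle\mathbf w,\mathbf x_i'\rangle$ thus have an empirical $L_2$ net of radius $s$ and size at most $e^{CV/s^2}$.

Fix an element $(o_i)$ of this net. Since $\bar\ell$ is monotone, the functions $i\mapsto\bar\ell(y_i(\langle\mathbf w,\Pi\mathbf x_i\rangle+o_i))$ have pseudo-dimension at most $k$. A $[0,M]$-valued class of this pseudo-dimension has an $L_2$ net of radius $s\le M$ and size at most $(CM/s)^{C(k+1)}$ (Haussler 1992).

As $\bar\ell$ is $G$-Lipschitz, the clipped losses have empirical metric entropy at most $C(1+k+V)/s^2$. Symmetrization and Dudley's entropy integral, truncated at $M/n$, bound the left side of Eq. 7 by

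$$\frac Cn+\frac C{\sqrt n}\,E\int_{M/n}^M\frac{\sqrt{1+k+V}}s\,ds.$$

Jensen's inequality now gives Eq. 7. ■

For the hinge loss, the rate cannot be improved by any algorithm, efficient or not.

**Theorem 5** *Consider the hinge loss with $b=1$, and labels flipped at rate $\eta$. Fix $B$ and a positive definite $\Sigma$, put $s_j=\lambda_j/(\lambda_j+B^{-2})$, and let $n\ge\kappa^2d_B(\Sigma)/\min_js_j^2$. For every learner, even one that outputs a nonlinear score function, there is a distribution with second-moment matrix $\Sigma$ on which its expected clipped risk is at least*

$$\min_{\mathbf w\in\mathcal W}R(\mathbf w,\mathcal D)+\frac1{12(1-2\eta)}\sqrt{\frac{d_B(\Sigma)}n}.$$

When $d_B\ge1$, this matches Theorem 4 up to logarithms. If all $\lambda_j\ge B^{-2}$, the condition on $n$ holds once $n\ge4\kappa^2d$.

**Proof:** We use Assouad's method in the eigenbasis $(\mathbf e_j)$ of $\Sigma$. Let $q_j=s_j^2/d_B$, so that $\sum_jq_j\le1$. Take $\mathbf x=\sqrt{\lambda_j/q_j}\,\mathbf e_j$ with probability $q_j$, and $\mathbf x=0$ otherwise. The second-moment matrix is then $\Sigma$.

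For $\nu\in\{\pm1\}^d$, give the label mean $0$ at the origin and mean $\nu_j\gamma_j$ at the $j$th point, where $\gamma_j=\kappa/(4\sqrt{nq_j})\le1/4$. The vector with coordinates $\nu_j\sqrt{q_j/\lambda_j}$ lies in $\mathcal W$, because $s_j/\lambda_j\le B^2$. Its hinge risk is $1-\sum_jq_j\gamma_j$.

Every score has clipped conditional risk $1$ at the origin. At the $j$th point, this risk is at least $1-\gamma_j$, and it is at least $1$ unless the score has sign $\nu_j$.

Changing $\nu_j$ changes the law of the corrupted sample by a Kullback–Leibler divergence of at most $3nq_j(\gamma_j/\kappa)^2=3/16$. By Pinsker's inequality, the total variation distance is below $1/3$. For uniformly random $\nu$, the learner therefore misses each sign with probability at least $1/3$. Its average excess risk is at least

$$\frac13\sum_jq_j\gamma_j=\frac\kappa{12\sqrt n}\sum_j\sqrt{q_j}=\frac\kappa{12}\sqrt{\frac{d_B}n}.\qquad■$$

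Our last result needs no linear structure.

**Theorem 6** *Let $f\ge0$ be any loss that is convex in $\mathbf w\in\mathbb R^d$, let $M=1$, and let $T$ be any invertible noise matrix. CC runs in time polynomial in $n$, $m$, $d$, $\log(\kappa/\delta)$ and $\log(e+B\Gamma)$. For every true sample, with probability at least $1-\delta$,*

$$\bar R(\hat{\mathbf w},S_n)\le\min_{\mathbf w\in\mathcal W}R(\mathbf w,S_n)+O\Big(\frac{\kappa\,m^{3/2}\,d\,\log^2n}{\sqrt n}\sqrt{\log\frac{nd\log(e+B\Gamma)}\delta}\Big).$$

This covers, for example, the multiclass hinge, logistic and exponential losses. The range and Lipschitz constant of the loss affect the error only through a double logarithm.

**Proof:** When Step 3 ends, the returned $\hat{\mathbf p}$ is the vector from which the last list was built. On the event of Theorem 1 it passes that list, so Theorem 3 and Proposition 3 apply. The thresholds in Proposition 2 are at least $1/(16\Delta^2dn^2m^2)$, which gives the running time. ■

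## Conclusion

Centroid estimation extends from decomposable losses to all convex margin losses once the centroid is reweighted at each iterate and used as a cutting plane. The resulting algorithm is efficient, needs no separability, and attains the minimax hinge rate up to logarithms.

Some gaps remain. Our lower bound concerns the hinge loss, and curved losses may allow faster rates. Theorem 6 has $d$ in place of $\sqrt d$ and controls only the empirical risk, so a population bound also requires uniform convergence for the loss in question. We do not know whether $\sqrt d$ can be attained efficiently in that generality. The results are theoretical, and a practical version would need a faster optimizer than the ellipsoid method.
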